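\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\W}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\sL}{\mathscr L}
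\newcommand{\sP}{\mathscr P}
\newcommand{\tL}{\mathtt L}
\newcommand{\tE}{\mathtt E}
\newcommand{\tS}{\mathtt S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{\textbf{Step #1} (#2).}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[The Population--Time Correspondence Beyond Feedback Policies]
{The Population--Time Correspondence in Dissipative McKean--Vlasov Games and Control Beyond Feedback Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kouhkouh proved that an ergodic McKean--Vlasov game or control problem keeps its value when the law of the state is replaced by the occupation measure of one trajectory, provided the controls are feedbacks with a dissipative closed loop. We study this replacement for general non-anticipative controls. The action set is compact, the diffusion coefficient is Lipschitz, the cost has a Lipschitz constant of at most linear growth, and dissipativity is required only for frozen actions. Among all controls whose measure argument converges in the long run, the two formulations have the same value, a common optimal control and the same equilibria. This contains the earlier ergodic theorems. Over all controls, we express the self-interacting ergodic value, and the limit of the normalized finite-horizon values, through deterministic problems on paths of measures. We deduce that the two ergodic values agree over all controls for additive non-degenerate noise, Lipschitz data, an action entering linearly with a uniformly convex cost, and weak smooth interaction. For a bounded Lipschitz pair interaction acting only through the cost, in dimension at least two, they agree for all dynamics and individual costs exactly when the interaction is potential and monotone.
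\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A stationary population and a single long trajectory often carry the same statistics. K.~Du, Y.~Jiang and J.~Li \cite{DJL} made this precise for dissipative McKean--Vlasov equations: the law of the state can be replaced in the coefficients by the occupation measure of the trajectory without changing the long-run distribution. Further results of this kind are in \cite{CaoDu,CP}. H.~Kouhkouh \cite{K} recently brought the replacement into games and control. The main results there, \cite[Theorems 4.5 and 5.5]{K}, give equal ergodic costs and values for the two formulations, and hence equal equilibria. They are proved one feedback at a time. The feedback must be time-homogeneous and its closed loop must be dissipative. The law-dependent problem, however, is naturally posed over all non-anticipative controls \cite{FR}, and a controller who interacts with her own past may gain by manipulating it. We ask how far the correspondence extends.

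Throughout, the action set is compact, the diffusion coefficient is Lipschitz and possibly degenerate, and the cost has a Lipschitz constant of at most linear growth. Dissipativity is assumed only for frozen actions, uniformly in the action. We first consider all controls that \emph{settle}, meaning that their measure argument has a deterministic long-run limit. Such a limit is what the consistency condition of the ergodic game needs in order to make sense. The controls may be discontinuous, randomized, time-dependent or path-dependent. Theorem \ref{thm:settle} shows that the two formulations reach the same limits at the same minimal cost, and that one control is optimal for both. The ergodic theorems of \cite{K} are the case of a one-point action set.

We then remove every restriction on the control. Under the same hypotheses, Theorem \ref{thm:value} identifies the self-interacting ergodic value with that of a deterministic control problem for measures, running in logarithmic time. We use this formula to obtain the equivalence over \emph{all} controls in two settings. The first has additive non-degenerate noise, Lipschitz data, an action that enters linearly and has a uniformly convex cost, and a weak smooth interaction in the drift and in the cost (Theorem \ref{thm:weak}). There the two games also have a common equilibrium. In the second, the interaction has any strength but enters only the cost, is potential, and has a convex social cost (Theorem \ref{thm:potential}). For bounded Lipschitz pair interactions in dimension $d\ge2$ this structure is also necessary, if the equivalence is to hold for all dynamics and individual costs (Theorem \ref{thm:iff}). Both strict inequalities between the two values occur, so the restriction to settling controls in Theorem \ref{thm:settle} cannot simply be dropped.

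Finally we turn to finite horizons. We do not improve the rates obtained for Lipschitz feedbacks in \cite[Section 6]{K}. We show instead that the asymptotic equality of the normalized values does not extend to all controls. Even under the hypotheses of Theorem \ref{thm:weak}, a gap remains whenever the stationary optimum is not a mean field game equilibrium.

Here is the plan. \textbf{Section \ref{sec:dyn}} contains the estimates for the controlled dynamics, and \textbf{Section \ref{sec:controls}} defines the classes of controls and the stationary regimes. \textbf{Section \ref{sec:settle}} treats games and control with settling controls. \textbf{Section \ref{sec:value}} computes the unrestricted self-interacting value, and \textbf{Section \ref{sec:all}} compares it with the law-dependent one. \textbf{Section \ref{sec:finite}} concerns finite horizons. Two technical proofs are given in \textbf{Appendix \ref{app}}.

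\section{Law-Dependent and Self-Interacting Controlled Dynamics}\label{sec:dyn}

Fix a non-empty compact metric space $\A$ and a point $z\in\R^d$. We write $\sP_2=\sP_2(\R^d)$, $\mu(g)=\int g\,\dd\mu$ and $M(\mu)=\mu(|\cdot|^2)^{1/2}$. Matrices carry the Frobenius norm. The Wasserstein distances are $\W_1$ and $\W_2$, and we often use the joint convexity of $\W_1$ and $\W_2^2$. For a process $Z$ starting from $z$, let
\[
\cL_t[Z]:=\Law(Z_t),\qquad \cE_t[Z]:=\frac1t\int_0^t\delta_{Z_s}\,\dd s,\qquad \cE_0[Z]:=\delta_z .
\]

A \emph{control} consists of a filtered probability space with the usual conditions, a $d$-dimensional Brownian motion $W$ for that filtration, and a progressively measurable $\A$-valued process $a$. The class of all controls is $\cA$. Since the space is part of the control, we may mix controls by a draw at time $0$, and we may place independent copies end to end. A control drives the two equations
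\begin{align}
\dd X_t&=b(X_t,\cL_t[X],a_t)\,\dd t+\sigma(X_t,\cL_t[X],a_t)\,\dd W_t,& X_0&=z,\label{eq:X}\\
\dd Y_t&=b(Y_t,\cE_t[Y],a_t)\,\dd t+\sigma(Y_t,\cE_t[Y],a_t)\,\dd W_t,& Y_0&=z.\label{eq:Y}
\end{align}
To treat them together, put $(X^\tL,\cM^\tL):=(X,\cL)$ and $(X^\tE,\cM^\tE):=(Y,\cE)$. For $\star\in\{\tL,\tE\}$, the costs are
\[
J_T^\star(a):=\E\int_0^Tf\big(X^\star_t,\cM^\star_t[X^\star],a_t\big)\,\dd t,\qquad \cJ^\star(a):=\limsup_{T\to\infty}\frac1TJ_T^\star(a).
\]

\noindent\textbf{Assumption (A).}
The maps $b,\sigma$ are continuous on $\R^d\times\sP_2\times\A$. There are $\fa>\fb\ge0$ and $K$ such that, for all $x,y,\mu,\nu,a$,
\begin{equation}\label{eq:diss}
\begin{aligned}
2\langle b(x,\mu,a)-b(y,\nu,a),x-y\rangle&+\|\sigma(x,\mu,a)-\sigma(y,\nu,a)\|^2\\
&\le-\fa|x-y|^2+\fb\,\W_2(\mu,\nu)^2,
\end{aligned}
\end{equation}
and $\|\sigma(x,\mu,a)-\sigma(y,\nu,a)\|\le K(|x-y|+\W_2(\mu,\nu))$.

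\smallskip
\noindent\textbf{Assumption (B).}
The cost $f$ is continuous on $\R^d\times\sP_2\times\A$, and
\[
|f(x,\mu,a)-f(y,\nu,a)|\le K\big(1+|x|+|y|+M(\mu)+M(\nu)\big)\big(|x-y|+\W_2(\mu,\nu)\big).
\]

Inequality \eqref{eq:diss} is the condition of \cite{Wang,DJL}, with the same action at both points. We denote the generator by
\[
\sL^{\mu,a}\varphi:=b(\cdot,\mu,a)\cdot\nabla\varphi+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(\cdot,\mu,a)D^2\varphi\big).
\]
Constants $C$ depend on the data and on $z$, but not on the control or the horizon.

\begin{lemma}\label{lem:basic}
Let Assumption \textnormal{(A)} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There are $p>2$, $\fa_1>\fb_1\ge0$ and $K_1>0$ such that
\begin{align}
|b(x,\mu,a)|&\le\sup_{|y-x|\le1}|b(y,\delta_0,a)|+\fb M(\mu)^2,\label{eq:growth}\\
\sL^{\mu,a}|x|^p&\le-\fa_1|x|^p+\fb_1M(\mu)^p+K_1.\label{eq:lyap}
\end{align}
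\item Set $R:=\max\{|z|^p,K_1/(\fa_1-\fb_1)\}$. Call a progressively measurable $\sP_2$-valued process $\eta$ an \emph{input} if $\E M(\eta_t)^p\le R$ for all $t$. For every control and input, the equation
\begin{equation}\label{eq:Z}
\dd Z_t=b(Z_t,\eta_t,a_t)\,\dd t+\sigma(Z_t,\eta_t,a_t)\,\dd W_t
\end{equation}
has a unique solution from $z$, and $\E|Z_t|^p\le R$. Two solutions on $[s,t]$ with the same control and with inputs $\eta,\eta'$ satisfy
\begin{equation}\label{eq:stab}
\E|Z_t-Z'_t|^2\le e^{-\fa(t-s)}\E|Z_s-Z'_s|^2+\fb\int_s^te^{-\fa(t-r)}\E\W_2(\eta_r,\eta'_r)^2\,\dd r.
\end{equation}
\item Equations \eqref{eq:X} and \eqref{eq:Y} have unique solutions with locally bounded second moments. Both $\cL[X]$ and $\cE[Y]$ are inputs.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}. We set $\cK:=\{\mu:\mu(|\cdot|^p)\le R\}$, a compact convex subset of $\sP_2$. The next lemma says that an input which almost reproduces itself gives almost the true cost. It is a time-averaged form of the synchronous comparison in \cite{DJL}.

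\begin{lemma}\label{lem:shadow}
Let Assumptions \textnormal{(A)} and \textnormal{(B)} hold. There is $\kappa\in(0,\frac12)$ with the following property. Given a control, an input $\eta$ and $\star\in\{\tL,\tE\}$, let $Z$ solve \eqref{eq:Z} from $z$, and put $\Delta_T:=\frac1T\int_0^T\E\W_2(\eta_t,\cM^\star_t[Z])^2\dd t$. Then
\begin{align}
\frac1T\int_0^T\E\big[|X_t^\star-Z_t|^2+\W_2(\cM_t^\star[X^\star],\eta_t)^2\big]\dd t&\le C\Delta_T^{2\kappa},\label{eq:shadow1}\\
\frac1T\Big|J_T^\star(a)-\E\int_0^Tf(Z_t,\eta_t,a_t)\,\dd t\Big|&\le C\Delta_T^{\kappa}.\label{eq:shadow2}
\end{align}
\end{lemma}

\begin{proof}
Consider the bounded functions
\[
h(t):=\E|X_t^\star-Z_t|^2,\quad g(t):=\E\W_2(\cM_t^\star[X^\star],\eta_t)^2,\quad D(t):=\E\W_2(\eta_t,\cM_t^\star[Z])^2 .
\]
Choose $\theta\in(0,1)$ and $\delta>0$ with $(1+\delta)\fb<\theta\fa$. The obvious couplings give $g\le(1+\delta)\bar h+C D$, where $\bar h=h$ if $\star=\tL$, and $\bar h(t)=\frac1t\int_0^th$ if $\star=\tE$. Fubini's theorem and \eqref{eq:stab} give
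\[
\int_0^Tt^{-\theta}\bar h\,\dd t\le\frac1\theta\int_0^Tt^{-\theta}h\,\dd t,\qquad \int_0^Tt^{-\theta}h\,\dd t\le\frac\fb\fa\int_0^Tt^{-\theta}g\,\dd t .
\]
Hence $\int_0^Tt^{-\theta}(h+g)\,\dd t\le C\int_0^Tt^{-\theta}D\,\dd t$, and so
\[
\frac1T\int_0^T(h+g)\,\dd t\le\frac CT\int_0^T(T/t)^{\theta}D(t)\,\dd t\le C\Delta_T^{1-\theta}.
\]
For the last step, split the integral at $T\min\{\Delta_T,1\}$. This is \eqref{eq:shadow1} with $\kappa=(1-\theta)/2$. Assumption (B) and the Cauchy--Schwarz inequality then give \eqref{eq:shadow2}.
\end{proof}

\section{Classes of Controls and Stationary Regimes}\label{sec:controls}

\begin{definition}[Settling and self-averaging controls]
A control \emph{settles at} $\mu\in\sP_2$ in formulation $\star$ if
\[
\lim_{T\to\infty}\frac1T\int_0^T\E\W_2(\cM_t^\star[X^\star],\mu)^2\,\dd t=0 .
\]
These controls form the class $\cA^\star(\mu)$, and $\cA^\star:=\bigcup_\mu\cA^\star(\mu)$. A control is \emph{self-averaging} if
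\[
\Theta_T(a):=\frac1T\int_0^T\E\W_2(\cL_t[X],\cE_t[X])^2\,\dd t\longrightarrow0\qquad\text{as }T\to\infty .
\]
\end{definition}

For $a\in\cA^\tE(\mu)$ we have in fact
\begin{equation}\label{eq:pointwise}
\E\W_2(\cE_T[Y],\mu)^2\longrightarrow0 .
\end{equation}
Indeed, convexity gives $\E\W_2(\cE_T[Y],\mu)^2\le\E\W_2(\cE_t[Y],\mu)^2+C\delta$ for $(1-\delta)T\le t\le T$. Average over these $t$, let $T\to\infty$, and then let $\delta\to0$.

Long-run behavior is described by joint laws of state and action. For $\pi\in\sP_2(\R^d\times\A)$, let $\pi^\circ$ be its state marginal and let $\ell(\mu,\pi):=\int f(x,\mu,a)\,\pi(\dd x,\dd a)$. Under (B), $f$ is continuous with quadratic growth, so $\ell$ is continuous.

\begin{definition}[Stationary regimes]
For $\mu\in\sP_2$, let
\[
\cG(\mu):=\Big\{\pi\in\sP_2(\R^d\times\A):\int\sL^{\mu,a}\varphi(x)\,\pi(\dd x,\dd a)=0\ \text{ for all }\varphi\in C_c^\infty(\R^d)\Big\}.
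\]
The set of consistent regimes is $\cS:=\{\pi:\pi\in\cG(\pi^\circ)\}$, and $\cS(\mu):=\{\pi\in\cS:\pi^\circ=\mu\}$. The \emph{stationary value} is $v^\tS:=\inf_{\pi\in\cS}\ell(\pi^\circ,\pi)$.
\end{definition}

\begin{lemma}\label{lem:compact}
Let Assumption \textnormal{(A)} hold. Every $\pi\in\cG(\mu)$ satisfies
\begin{equation}\label{eq:Gmoment}
\fa_1\,\pi(|x|^p)\le\fb_1M(\mu)^p+K_1 .
\end{equation}
The sets $\cH:=\{(\mu,\pi):\mu\in\cK,\ \pi\in\cG(\mu)\}$ and $\cS$ are compact, and $\pi^\circ\in\cK$ on both.
\end{lemma}

\begin{proof}
By mollification, the constraint defining $\cG(\mu)$ holds for $C^2$ functions that are constant outside a compact set. Take smooth concave functions $\chi_n$ on $[0,\infty)$, each eventually constant, with $0\le\chi_n'\uparrow1$. Since $\sL^{\mu,a}\chi_n(|x|^p)\le\chi_n'(|x|^p)\sL^{\mu,a}|x|^p$, inequality \eqref{eq:lyap} and monotone convergence give \eqref{eq:Gmoment}. As $M(\mu)^p\le\mu(|\cdot|^p)$, we get $\pi^\circ\in\cK$ if $\mu\in\cK$ or if $\mu=\pi^\circ$. Both sets are closed, because $\mu_n\to\mu$ implies $\sL^{\mu_n,a}\varphi\to\sL^{\mu,a}\varphi$ uniformly in $(x,a)$ for $\varphi\in C_c^\infty$.
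\end{proof}

The description of long-run occupation measures by these linear constraints is classical; see Stockbridge \cite{St} and Borkar and Gaitsgory \cite{BG1}. We need a version for merely monotone drifts, in which one ordinary control realizes $\pi$ both in law and along the trajectory. Its proof is in Appendix \ref{app}.

\begin{proposition}\label{prop:realize}
Let Assumption \textnormal{(A)} hold and let $(\mu,\pi)\in\cH$. There is a control for which the solution of \eqref{eq:Z} from $z$, with constant input $\mu$, satisfies
\[
\frac1T\int_0^T\W_2\big(\Law(Z_t,a_t),\pi\big)^2\,\dd t\longrightarrow0,\qquad \E\W_2(\cE_T[Z],\pi^\circ)^2\longrightarrow0\qquad\text{as }T\to\infty .
\]
\end{proposition}

We say that such a control \emph{realizes} $(\mu,\pi)$. Under (B), the continuity of $\ell$ and the moment bound then give
\begin{equation}\label{eq:realcost}
\frac1T\E\int_0^Tf(Z_t,\mu,a_t)\,\dd t\longrightarrow\ell(\mu,\pi).
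\end{equation}

\section{Ergodic Games and Control with Settling Controls}\label{sec:settle}

\subsection{Equivalence of the control problems}

In the terminology of \cite{K}, minimizing $\cJ^\tL$ is ergodic Mean-Field Control, and minimizing $\cJ^\tE$ is ergodic Path-Dependent Control.

\begin{theorem}\label{thm:settle}
Let Assumptions \textnormal{(A)} and \textnormal{(B)} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every control satisfies $\frac1T|J_T^\tL(a)-J_T^\tE(a)|\le C\Theta_T(a)^\kappa$. Hence the two problems have the same ergodic costs, value and optimal controls on any class of self-averaging controls.
\item For each $\mu\in\sP_2$, the classes $\cA^\tL(\mu)$, $\cA^\tE(\mu)$ and $\cS(\mu)$ are either all empty or all non-empty. In the second case,
\[
\min_{a\in\cA^\tL(\mu)}\cJ^\tL(a)=\min_{a\in\cA^\tE(\mu)}\cJ^\tE(a)=\min_{\pi\in\cS(\mu)}\ell(\mu,\pi),
\]
and one self-averaging control attains the first two minima.
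\item The set $\cS$ is non-empty, and
\[
\min_{a\in\cA^\tL}\cJ^\tL(a)=\min_{a\in\cA^\tE}\cJ^\tE(a)=v^\tS,
\]
with a common optimal control.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is \eqref{eq:shadow2} with $\star=\tE$, $\eta=\cL[X]$ and $Z=X$.

\step{1}{From regimes to controls}
Let $\pi\in\cS(\mu)$, and let $a$ realize $(\mu,\pi)$. With $\eta\equiv\mu$, we have $\Delta_T\to0$ in Lemma \ref{lem:shadow} for both values of $\star$. Thus $a\in\cA^\tL(\mu)\cap\cA^\tE(\mu)$, and $J_T^\star(a)/T\to\ell(\mu,\pi)$ by \eqref{eq:realcost}. Moreover,
\[
\E\W_2(\cE_T[X],\cE_T[Z])^2\le\frac1T\int_0^T\E|X_t-Z_t|^2\,\dd t\longrightarrow0,
\]
so $a$ is self-averaging.

\step{2}{From controls to regimes}
Let $a\in\cA^\star(\mu)$ and $\pi_T:=\frac1T\int_0^T\Law(X_t^\star,a_t)\,\dd t$. Since $\pi_T^\circ\in\cK$, every sequence of horizons tending to infinity has a subsequence along which $\pi_T$ converges to some $\pi$. Convexity gives $\pi^\circ=\mu$; for $\star=\tE$, use $\pi_T^\circ=\E\,\cE_T[Y]$ and \eqref{eq:pointwise}.

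Fix $\varphi\in C_c^\infty$. By continuity and \eqref{eq:growth}, for each $\delta>0$ there is $C_\delta$ with
\[
\sup_{x,a}|\sL^{\nu,a}\varphi(x)-\sL^{\mu,a}\varphi(x)|\le\delta+C_\delta\W_2(\nu,\mu)^2\qquad\text{for all }\nu\in\sP_2 .
\]
It\^o's formula for $\varphi(X_T^\star)$ therefore yields $\int\sL^{\mu,a}\varphi\,\dd\pi_T\to0$, so $\pi\in\cS(\mu)$. By (B), $J_T^\star(a)/T-\ell(\mu,\pi_T)\to0$. Hence $\cJ^\star(a)\ge\min_{\cS(\mu)}\ell(\mu,\cdot)$. With Step 1 and the compactness of $\cS(\mu)$, this proves (ii).

\step{3}{Conclusion}
Take a constant control, and compare $X$ with the solution of \eqref{eq:X} restarted from $z$ at time $s$. By \eqref{eq:stab} and Gr\"onwall's inequality, $\W_2(\cL_{t+s}[X],\cL_t[X])^2\le Ce^{-(\fa-\fb)t}$. So this control belongs to $\cA^\tL$, and $\cS\ne\varnothing$ by Step 2. As $\cS$ is compact, (iii) follows from (ii).
\end{proof}

\subsection{Equivalence of the fixed-point games}

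In the games of \cite[Section 4]{K}, the dynamics are still \eqref{eq:X} and \eqref{eq:Y}, but the measure in the running cost is frozen at some $\bar\mu$. Let $\cJ^\star(a,\bar\mu)$ be the ergodic cost associated with $f_{\bar\mu}(x,\mu,a):=f(x,\bar\mu,a)$. The case $\star=\tL$ is the McKean--Vlasov fixed-point game, and $\star=\tE$ is the One-Player Game.

\begin{definition}[Equilibrium]\label{def:eq}
Let $\Phi^\star(\bar\mu)$ be the set of measures $\mu$ such that some $a\in\cA^\star(\mu)$ minimizes $\cJ^\star(\cdot,\bar\mu)$ over $\cA^\star$. An \emph{equilibrium} is a measure $\mu\in\Phi^\star(\mu)$. An \emph{equilibrium against all controls} is defined in the same way, with the minimization taken over $\cA$.
\end{definition}

\begin{corollary}\label{cor:game}
Let Assumption \textnormal{(A)} hold, and let each $f_{\bar\mu}$ satisfy Assumption \textnormal{(B)}. For every $\bar\mu$, the two games have the same value over settling controls and a common optimal control. Moreover,
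\[
\Phi^\tL(\bar\mu)=\Phi^\tE(\bar\mu)=\{\pi^\circ:\pi\text{ minimizes }\ell(\bar\mu,\cdot)\text{ on }\cS\}\ne\varnothing .
\]
In particular, they have the same equilibria.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:settle}(ii)--(iii) to $f_{\bar\mu}$.
\end{proof}

\begin{remark}
Let $\alpha$ be an admissible feedback in the sense of \cite[Definition 3.1]{K}. Its closed-loop coefficients satisfy (A) with a one-point action set. The closed-loop costs in \cite[Theorems 4.5 and 5.5]{K} satisfy (B). There is then only one action process, so Theorem \ref{thm:settle}(iii) says that the two ergodic costs of $\alpha$ are equal. Both of those theorems follow.

Under the structural conditions of \cite[Proposition 3.6]{K}, Assumption (A) also holds for the full action set, since those conditions cover the constant feedbacks uniformly. Whenever (A) holds, admissible feedbacks generate settling controls. The enlargement can change the value. Take $d=1$, $\A=[-1,1]$, $b=a-x$, $\sigma=0$ and $f=-\int|x-y|\,\mu(\dd y)$. Every admissible feedback has a Dirac invariant measure and cost $0$. But $\frac12(\delta_{(-1,-1)}+\delta_{(1,1)})\in\cS$, so $v^\tS\le-1$.
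\end{remark}

\section{The Self-Interacting Value over All Controls}\label{sec:value}

We now study the unrestricted values
\[
v^\star:=\inf_{a\in\cA}\cJ^\star(a),\qquad v_T^\star:=\inf_{a\in\cA}J_T^\star(a).
\]
By Theorem \ref{thm:settle},
\begin{equation}\label{eq:trivial}
\limsup_{T\to\infty}v_T^\star/T\le v^\star\le v^\tS .
\end{equation}
For Lipschitz dissipative dynamics and bounded Lipschitz costs, the law-dependent ergodic problem is treated by Fuhrman and Rud\`a \cite{FR}. A finite-horizon control problem involving the occupation measure appears in \cite{BCT}. We know of no earlier formula for $v^\tE$.

The method combines two known ideas. The occupation measure moves on the time scale $\log t$, as in Bena\"im, Ledoux and Raimond \cite{BLR}. In a control problem with two time scales, the stationary regimes of the fast variable act as controls for the slow one, as in Borkar and Gaitsgory \cite{BG2}. The quantity $w$ below also resembles the large deviation rate function for finite self-interacting chains found by Budhiraja, Waterbury and Zoubouloglou \cite{BWZ}.

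\subsection{The slow problem}

\begin{definition}[Slow paths]
A \emph{slow path} is a measurable family $(\pi_t)_{0<t\le1}$ such that
\[
\mu_t:=\frac1t\int_0^t\pi_s^\circ\,\dd s\in\cK\quad\text{for all }t,\qquad \pi_t\in\cG(\mu_t)\quad\text{for a.e. }t .
\]
For $\tau\ge1$, write $\langle h\rangle_\tau:=\frac1\tau\int_{e^{-\tau}}^1h(t)\frac{\dd t}t$. With infima over slow paths, set
\[
w:=\inf\int_0^1\ell(\mu_t,\pi_t)\,\dd t,\qquad \lambda_\tau:=\inf\,\big\langle\ell(\mu_t,\pi_t)\big\rangle_\tau .
\]
\end{definition}

A slow path solves $t\,\partial_t\mu_t=\pi_t^\circ-\mu_t$. The constant ones are the elements of $\cS$. If $h$ is bounded and $H(t)=\frac1t\int_0^th$, then $h=H+tH'$, and therefore
\begin{equation}\label{eq:logavg}
\big|\langle H\rangle_\tau-\langle h\rangle_\tau\big|\le2\|h\|_\infty/\tau .
\end{equation}

\begin{theorem}\label{thm:value}
Let Assumptions \textnormal{(A)} and \textnormal{(B)} hold. Then
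\[
\lim_{T\to\infty}\frac{v_T^\tE}T=w,\qquad v^\tE=\lim_{\tau\to\infty}\lambda_\tau .
\]
More precisely, $\lambda_\tau-C\tau^{-1}\le v^\tE\le\lambda_\tau+C\tau^{-\kappa}$ for all $\tau\ge1$.
\end{theorem}

Assumptions (A) and (B) are in force for the rest of this section.

\subsection{From controls to slow paths}

\begin{lemma}\label{lem:lower}
Let $\psi$ be bounded on $[0,1]$, with finitely many discontinuities. For any $T_n\to\infty$ and any controls $a^n$, with self-interacting states $Y^n$,
\[
\liminf_{n\to\infty}\E\int_0^1\psi(t)f\big(Y^n_{tT_n},\cE_{tT_n}[Y^n],a^n_{tT_n}\big)\,\dd t\ge\inf\int_0^1\psi(t)\ell(\mu_t,\pi_t)\,\dd t,
\]
where the infimum is over slow paths.
\end{lemma}

\begin{proof}
\step{1}{Compactness}
Pass to a subsequence along which the lower limit is a limit. The random measures
\[
Q_n:=\int_0^1\delta_{(t,\,Y^n_{tT_n},\,a^n_{tT_n})}\,\dd t
\]
satisfy $\E Q_n(|x|^p)\le R$. Their laws are thus tight on $\sP_2([0,1]\times\R^d\times\A)$. By Skorokhod's theorem, we may assume that $Q_n\to Q=\dd t\,\pi_t$ almost surely along a further subsequence. Put $\mu_t:=\frac1t\int_0^t\pi^\circ_s\,\dd s$.

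The measure $\mu_t^n:=\cE_{tT_n}[Y^n]=t^{-1}Q_n([0,t]\times\cdot\times\A)$ is a function of $Q_n$. The time marginal of $Q$ has no atoms, so $\mu^n_{t_n}\to\mu_t$ in $\W_2$ whenever $t_n\to t>0$. Let $G$ be continuous with $|G(x,\mu,a)|\le C(1+|x|^2+M(\mu)^2)$, and let $0<r<s\le1$. It follows that, almost surely,
\begin{equation}\label{eq:passage}
\int\mathbf 1_{[r,s]}(t)\psi(t)G(x,\mu_t^n,a)\,\dd Q_n\longrightarrow\int_r^s\psi(t)\,\pi_t\big(G(\cdot,\mu_t,\cdot)\big)\,\dd t .
\end{equation}

\step{2}{The limit is a slow path}
Use \eqref{eq:passage} with weight $1$ and $G=\sL^{\mu,a}\varphi(x)$, where $\varphi\in C_c^\infty$. This is allowed by \eqref{eq:growth}. By It\^o's formula, the left side is $O(T_n^{-1/2})$ in $L^2$. Letting $r,s$ and $\varphi$ range over countable dense families, we find that almost surely $\pi_t\in\cG(\mu_t)$ for a.e.\ $t$.

Let $y(t):=\mu_t(|\cdot|^p)$. Fatou's lemma gives $\E y(t)\le R$. Hence, almost surely, $y(1)<\infty$ and $\liminf_{t\downarrow0}y(t)<\infty$. With $c:=1-\fb_1/\fa_1>0$, inequality \eqref{eq:Gmoment} yields
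\[
ty'(t)=\pi_t(|x|^p)-y(t)\le-c\,(y(t)-R)\qquad\text{for a.e. }t .
\]
So $t^c(y(t)-R)$ is non-increasing, and it tends to $0$ along a sequence $t\downarrow0$. Thus $y\le R$, and $(\pi_t)$ is almost surely a slow path.

\step{3}{The cost}
Take $G=f$ and $s=1$ in \eqref{eq:passage}. The left side is bounded in $L^{p/2}$, so the expectations converge. The interval $[0,r]$ contributes $O(r)$ to the expected cost, uniformly in $n$ and in the limit. Let $r\to0$.
\end{proof}

\subsection{From slow paths to controls}

A \emph{schedule} is a step function $t\mapsto(\nu_t,\rho_t)$ from $[0,\infty)$ to $\cH$, with finitely many steps in each bounded interval. Its \emph{defect} is
\[
D(t):=\W_2\Big(\nu_t,\frac1t\int_0^t\rho_s^\circ\,\dd s\Big)^2 .
\]
Fix a realizing control for each pair used. The \emph{scheduled control} starts, at the beginning of each step, an independent copy of the control realizing the current pair.

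\begin{lemma}\label{lem:track}
For each finite set $\cH_0\subset\cH$ there is a non-decreasing function $\omega$, with $\omega(0+)=0$, such that the following holds. If a schedule takes values in $\cH_0$ and has at most $N$ steps in $[0,T]$, then its scheduled control satisfies
\[
\frac1T\Big|J_T^\tE(a)-\int_0^T\ell(\nu_t,\rho_t)\,\dd t\Big|\le C\Big(\frac1T\int_0^TD(t)\,\dd t\Big)^\kappa+\omega(N/T).
\]
The constant $C$ does not depend on $\cH_0$.
\end{lemma}

\begin{proof}
Let $Z$ solve \eqref{eq:Z} from $z$ with input $\nu_t$. Consider a step that starts at time $s$ and has value $(\nu,\rho)$. By \eqref{eq:stab}, $Z_t$ is within $Ce^{-\fa(t-s)}$ in mean square of the solution restarted from $z$ at time $s$. Fix $\delta>0$. Proposition \ref{prop:realize} and \eqref{eq:realcost} give $C_\delta$, depending also on $\cH_0$, such that
\[
r\,\E\W_2\Big(\frac1r\int_s^{s+r}\delta_{Z_t}\,\dd t,\rho^\circ\Big)^2+\Big|\E\int_s^{s+r}f(Z_t,\nu,a_t)\,\dd t-r\ell(\nu,\rho)\Big|\le\delta r+C_\delta
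\]
whenever $[s,s+r)$ lies in that step. Summing over the steps and using convexity, we obtain
\begin{gather*}
\frac1T\Big|\E\int_0^Tf(Z_t,\nu_t,a_t)\,\dd t-\int_0^T\ell(\nu_t,\rho_t)\,\dd t\Big|\le\delta+C_\delta\frac NT,\\
\E\W_2(\nu_t,\cE_t[Z])^2\le2D(t)+2\min\Big\{C,\ \delta+C_\delta\frac Nt\Big\}\qquad(t\le T).
\end{gather*}
The average of the last term over $[0,T]$ is at most $2\delta+o(1)$ as $N/T\to0$. Since $\delta$ is arbitrary, \eqref{eq:shadow2} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
\step{1}{Lower bounds}
Lemma \ref{lem:lower} with $\psi=1$ gives $\liminf v_T^\tE/T\ge w$. Now fix a control, and consider the bounded function $c(t):=J_t^\tE(a)/t$. Integration by parts gives
\[
\int_{Te^{-\tau}}^T\E f(Y_t,\cE_t[Y],a_t)\frac{\dd t}t=c(T)-c(Te^{-\tau})+\int_{Te^{-\tau}}^Tc(t)\frac{\dd t}t .
\]
As $T\to\infty$, the upper limit of the right side is at most $C+\tau\cJ^\tE(a)$. The lower limit of the left side is at least $\tau\lambda_\tau$, by Lemma \ref{lem:lower} with $\psi(t)=t^{-1}\mathbf 1_{[e^{-\tau},1]}(t)$. Hence $v^\tE\ge\lambda_\tau-C/\tau$.

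\step{2}{Finite-horizon upper bound}
Fix a slow path and $\delta>0$. The map $t\mapsto(\mu_t,\pi_t)$ is measurable with values in the compact set $\cH$. It is therefore a limit in measure of $\cH$-valued step functions. Choose such a function $(\nu_t,\rho_t)$ on $[0,1]$ with
\begin{equation}\label{eq:stepapprox}
\int_0^1\Big(\W_2(\nu_t,\mu_t)^2+\W_2(\rho_t^\circ,\pi_t^\circ)^2+|\ell(\nu_t,\rho_t)-\ell(\mu_t,\pi_t)|\Big)\dd t\le\delta .
\end{equation}
Its defect is at most $2\W_2(\nu_t,\mu_t)^2+2\min\{C,\delta/t\}$, whose integral tends to $0$ with $\delta$. Apply Lemma \ref{lem:track} to the schedule $(\nu_{t/T},\rho_{t/T})$, which has a fixed number of steps. Letting $T\to\infty$ and then $\delta\to0$, we get $\limsup v_T^\tE/T\le\int_0^1\ell(\mu_t,\pi_t)\,\dd t$.

\step{3}{Ergodic upper bound}
Fix a slow path and take $\delta=e^{-\tau}$ in \eqref{eq:stepapprox}. Keep the step function on $[e^{-\tau},1)$, and extend it to $(0,\infty)$ so that it is invariant under $t\mapsto e^\tau t$. Its defect $D$ has the same invariance. For $e^{-\tau}\le t<1$, convexity gives $D(t)\le2\W_2(\nu_t,\mu_t)^2+Ce^{-\tau}/t$. Therefore
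\begin{equation}\label{eq:periodic}
\langle D\rangle_\tau\le C/\tau,\qquad \langle\ell(\nu_t,\rho_t)\rangle_\tau\le\langle\ell(\mu_t,\pi_t)\rangle_\tau+1/\tau .
\end{equation}
For $u\in[0,\tau]$, consider the schedule equal to $(\nu_{e^ut},\rho_{e^ut})$ for $t\ge1$, and to $(\nu_1,\rho_1)$ for $t<1$. Uniformly in $u$, it has $O(\log T)$ steps in $[0,T]$, and its defect is at most $2D(e^ut)+C\min\{1,1/t\}$.

Draw $u$ uniformly at time $0$, and let $a$ be the corresponding scheduled control. The occupation measure is a function of the path, so $J_T^\tE(a)$ is the average over $u$ of the costs of these controls. Any bounded $h$ invariant under $t\mapsto e^\tau t$ satisfies $\frac1\tau\int_0^\tau h(e^ut)\,\dd u=\langle h\rangle_\tau$ for every $t>0$. Lemma \ref{lem:track} and Jensen's inequality thus give
\[
\cJ^\tE(a)\le\langle\ell(\nu_t,\rho_t)\rangle_\tau+C\langle D\rangle_\tau^\kappa .
\]
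Use \eqref{eq:periodic} and take the infimum over slow paths.
\end{proof}

\section{Ergodic Equivalence over All Controls}\label{sec:all}

By \eqref{eq:trivial}, the equivalence over $\cA$ holds as soon as neither controller can beat the stationary value. This is not automatic even for the law-dependent problem, as Masoero \cite{Ma} showed for potential mean field games.

\subsection{Weak interaction}

For mean field games with weak interaction, turnpike estimates were obtained by coupling in \cite{CCDE}. We also use coupling, but compare each control directly with a stationary feedback.

\smallskip
\noindent\textbf{Assumption (C).}
The set $\A\subset\R^m$ is compact and convex, $\sigma=I_d$, and
\[
b=b_0(x)+Ba+\varepsilon\beta(x,\mu),\qquad f=f_0(x,a)+\varepsilon F(x,\mu),
\]
with $B\in\R^{d\times m}$ and $\varepsilon\ge0$. There are $K,c_0,\gamma>0$ such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
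\item $b_0$ is $K$-Lipschitz and $\langle b_0(x)-b_0(y),x-y\rangle\le-c_0|x-y|^2$;
\item $f_0$ is $K$-Lipschitz and $a\mapsto f_0(x,a)-\frac\gamma2|a|^2$ is convex;
\item each $G\in\{\beta,F\}$ satisfies $|G(x,\mu)-G(y,\nu)|\le K(|x-y|+\W_1(\mu,\nu))$, and for each $(x,\nu)$ there is a $K$-Lipschitz function $G_{x,\nu}$ on $\R^d$ with
\[
|G(x,\mu)-G(x,\nu)-(\mu-\nu)(G_{x,\nu})|\le K\W_1(\mu,\nu)^2\qquad\text{for all }\mu .
\]
\end{enumerate}

Condition (iii) holds for every Lipschitz pair interaction. No convexity in $x$ or $\mu$ is assumed, and $B$ need not be small.

\begin{theorem}\label{thm:weak}
Let Assumption \textnormal{(C)} hold. There is $\varepsilon_0>0$, depending on the cost only through $K$ and $\gamma$, such that for $\varepsilon\le\varepsilon_0$
\[
v^\tL=v^\tE=v^\tS=\lim_{T\to\infty}v_T^\tL/T .
\]
One control is optimal over $\cA$ for both problems. The minimizer defining $v^\tS$ is unique and is carried by the graph of a Borel feedback.
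\end{theorem}

\begin{proof}
Take $\varepsilon\le\min\{1,c_0/(4K)\}$. Then (A) and (B) hold with constants independent of $\varepsilon$. For continuous $g$ on $\R^d$, put
\[
[g]:=\sup_{x,y}\frac{|g(x)-g(y)|}{1+|x-y|},\qquad \|\mu-\nu\|_*:=\sup_{[g]\le1}(\mu-\nu)(g).
\]
By mollification, the second supremum may be restricted to locally Lipschitz $g$. This distance dominates $\W_1$ and is bounded on $\cK$.

\step{1}{Stationary feedbacks}
Let $\alpha:\R^d\to\A$ be Lipschitz and let $\nu\in\cK$. No constant below depends on $\alpha$, $\nu$ or $\varepsilon$. Let $P_t$ be the semigroup of the diffusion with drift $\hat b(x):=b(x,\nu,\alpha(x))$. With $C_0:=\|B\|\operatorname{diam}\A$,
\[
\langle\hat b(x)-\hat b(y),x-y\rangle\le-\tfrac{c_0}2|x-y|^2+C_0|x-y| .
\]
For a locally Lipschitz drift with this property and unit noise, Eberle \cite[Theorem 1 and Corollary 2]{Eb} proves that $\W_1(\delta_xP_t,\delta_yP_t)\le Ce^{-ct}|x-y|$, where $C,c>0$ depend only on $c_0$ and $C_0$.

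For $t\le1$ we use the standard coupling argument, as in \cite{PW}. Under reflection coupling, the distance $r_t$ between two copies is dominated, up to the coupling time $\theta$, by $r_0+C_0t+2\widetilde W_t$, with $\widetilde W$ a real Brownian motion. Hence $\mathbb P(\theta>t)\le Cr_0t^{-1/2}$ and $\E r_t\le r_0+C_0\int_0^t\mathbb P(\theta>s)\,\dd s\le Cr_0$. Together with Eberle's estimate, this gives
\begin{equation}\label{eq:grad}
\Lip(P_tg)\le C(1+t^{-1/2})e^{-ct}[g],\qquad t>0 .
\end{equation}

Let $\Pi(\nu)$ be the invariant law of $P_t$. Then $\Pi(\nu)(\dd x)\delta_{\alpha(x)}(\dd a)\in\cG(\nu)$, so $\Pi(\nu)\in\cK$. For locally Lipschitz $g$ with $[g]<\infty$, set $u_g:=\int_0^\infty(P_tg-\Pi(\nu)(g))\,\dd t$. This solution of the Poisson equation is $C^2$ by elliptic regularity, and $|\nabla u_g|\le C[g]$ by \eqref{eq:grad}. For $\eta\in\cK$,
\begin{equation}\label{eq:poisson}
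\begin{gathered}
\sL^{\eta,a}u_g=\Pi(\nu)(g)-g+e_\eta\cdot\nabla u_g,\\
e_\eta(x,a):=B(a-\alpha(x))+\varepsilon\big(\beta(x,\eta)-\beta(x,\nu)\big).
\end{gathered}
\end{equation}
Since $b$ has linear growth and $\nabla u_g$ is bounded, a cutoff allows $u_g$ as a test function in the definition of $\cG(\eta)$. Thus
\begin{equation}\label{eq:response}
\pi^\circ(g)-\Pi(\nu)(g)=\pi(e_\eta\cdot\nabla u_g)\qquad\text{for }\pi\in\cG(\eta).
\end{equation}
In particular, $\W_1(\Pi(\eta),\Pi(\nu))\le C\varepsilon\W_1(\eta,\nu)$. For small $\varepsilon$, the map $\Pi$ has a fixed point $\mu^\alpha\in\cK$, and $\mu^\alpha(\dd x)\delta_{\alpha(x)}(\dd a)\in\cS$. From now on $\nu=\mu^\alpha$.

\step{2}{Common estimates}
We treat together three kinds of families $(\eta_t,\pi_t)$. Each comes with an average $\langle\cdot\rangle$ in $t$ and an error $\varsigma\in(0,1]$.
\begin{itemize}
\item[(L)] For a control, $\pi_t=\Law(X_t,a_t)$ and $\eta_t=\pi_t^\circ$. The average is uniform on $[0,T]$, and $\varsigma=1/T$.
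\item[(E)] For a slow path, $\eta_t=\mu_t$. The average is $\langle\cdot\rangle_\tau$, and $\varsigma=1/\tau$.
\item[(S)] For $\pi_1,\pi_2\in\cS$, $\eta_t=\pi_t^\circ$. The average is uniform on $\{1,2\}$, and $\varsigma$ is arbitrary.
\end{itemize}
Write $e_t:=e_{\eta_t}$, $\bar\pi:=\langle\pi_t\rangle$, and
\[
V:=\big\langle\|\pi_t^\circ-\mu^\alpha\|_*^2\big\rangle,\qquad N:=\|\bar\pi^\circ-\mu^\alpha\|_* .
\]
We claim that, in all three cases and for every Lipschitz $\alpha$,
\begin{gather}
\big|\bar\pi^\circ(g)-\mu^\alpha(g)-\langle\pi_t(e_t\cdot\nabla u_g)\rangle\big|\le C\varsigma[g],\label{eq:P1}\\
V\le C\langle\pi_t(|e_t|^2)\rangle+C\varsigma,\label{eq:P2}\\
\W_1(\langle\eta_t\rangle,\mu^\alpha)\le N+C\varsigma,\qquad \langle\W_1(\eta_t,\mu^\alpha)^2\rangle\le V+C\varsigma.\label{eq:P3}
\end{gather}
The bounds \eqref{eq:P3} are immediate for (L) and (S). For (E) they follow from convexity and \eqref{eq:logavg}. For (E) and (S), \eqref{eq:P1} and \eqref{eq:P2} follow from \eqref{eq:response}. For (L), \eqref{eq:P1} follows from \eqref{eq:poisson} and It\^o's formula for $u_g(X_T)$. It\^o's formula for $s\mapsto P_{t-s}g(X_s)$ gives
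\[
\pi_t^\circ(g)-P_tg(z)=\int_0^t\pi_s(e_s\cdot\nabla P_{t-s}g)\,\dd s .
\]
Also $|P_tg(z)-\mu^\alpha(g)|\le Ce^{-ct}[g]$, by the moment bounds for $t\le1$ and by \eqref{eq:grad} for $t\ge1$. Hence
\[
\|\pi_t^\circ-\mu^\alpha\|_*\le Ce^{-ct}+C\int_0^t\big(1+(t-s)^{-1/2}\big)e^{-c(t-s)}\pi_s(|e_s|)\,\dd s .
\]
Young's convolution inequality now gives \eqref{eq:P2}.

\step{3}{Choice of the feedback}
Let $\bar\alpha(x)\in\A$ be the conditional mean of $a$ given $x$ under $\bar\pi$, and let $\Sigma:=\bar\pi(|a-\bar\alpha(x)|^2)$. Choose a Lipschitz $\alpha:\R^d\to\A$ with $\bar\pi^\circ(|\alpha-\bar\alpha|^2)\le\varsigma^2$; one can project a smooth approximation of $\bar\alpha$ onto $\A$. By \eqref{eq:P2} and \eqref{eq:P3}, $V\le C(\Sigma+\varepsilon^2V+\varsigma)$. So, for small $\varepsilon$,
\begin{equation}\label{eq:V}
V\le C(\Sigma+\varsigma).
\end{equation}

Let $G\in\{\beta,F\}$, let $\psi$ be bounded and continuous, and put $H_t:=\psi\cdot(G(\cdot,\eta_t)-G(\cdot,\mu^\alpha))$. Split
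\[
\langle\pi_t^\circ(H_t)\rangle=\langle(\pi_t^\circ-\mu^\alpha)(H_t)\rangle+\mu^\alpha(\langle H_t\rangle).
\]
For the first term, use $[H_t]\le2K\|\psi\|_\infty\W_1(\eta_t,\mu^\alpha)$. For the second, average the expansion in (C)(iii) at $\nu=\mu^\alpha$. With \eqref{eq:P3}, this gives
\begin{equation}\label{eq:inter}
|\langle\pi_t^\circ(H_t)\rangle|\le C\|\psi\|_\infty(V+N+\varsigma).
\end{equation}
In \eqref{eq:P1}, the control part of $e_t$ contributes $\bar\pi^\circ(B(\bar\alpha-\alpha)\cdot\nabla u_g)$, which is at most $C\varsigma[g]$ in absolute value. The other part is bounded by \eqref{eq:inter} with $G=\beta$ and $\psi=\nabla u_g$. Hence $N\le C\varepsilon(V+N)+C\varsigma$. So, for small $\varepsilon$,
\begin{equation}\label{eq:N}
N\le C(\varepsilon V+\varsigma).
\end{equation}

\step{4}{Conclusion}
Let $g(x):=f_0(x,\alpha(x))+\varepsilon F(x,\mu^\alpha)$. Then $[g]\le C$ because $\A$ is bounded, and $\mu^\alpha(g)\ge v^\tS$. Uniform convexity gives
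\[
\bar\pi(f_0)\ge\bar\pi^\circ\big(f_0(\cdot,\bar\alpha)\big)+\tfrac\gamma2\Sigma\ge\bar\pi^\circ\big(f_0(\cdot,\alpha)\big)+\tfrac\gamma2\Sigma-C\varsigma .
\]
Use \eqref{eq:inter} with $G=F$ and $\psi=1$, and then \eqref{eq:N} and \eqref{eq:V}:
\[
\langle\ell(\eta_t,\pi_t)\rangle\ge\bar\pi^\circ(g)+\tfrac\gamma2\Sigma-C\varepsilon(V+N)-C\varsigma\ge v^\tS+\big(\tfrac\gamma2-C\varepsilon\big)\Sigma-C\varsigma .
\]
Choose $\varepsilon_0$ so that also $C\varepsilon_0\le\gamma/4$. Case (L) gives $v_T^\tL/T\ge v^\tS-C/T$. Case (E) gives $\lambda_\tau\ge v^\tS-C/\tau$, so $v^\tE\ge v^\tS$ by Theorem \ref{thm:value}. With \eqref{eq:trivial}, all the stated values agree, and the control of Theorem \ref{thm:settle}(iii) is optimal for both problems.

Finally, apply case (S) to two minimizers and let $\varsigma\to0$. We get $\Sigma=0$, so both are carried by the graph of $\bar\alpha$. Their marginals agree, since $\|\pi_1^\circ-\pi_2^\circ\|_*^2\le4V\le C\varsigma$.
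\end{proof}

\begin{corollary}\label{cor:allgame}
Let $\A$, $b$ and $\sigma$ be as in Assumption \textnormal{(C)}. Let $f$ be continuous, and let $f(\cdot,\bar\mu,\cdot)$ satisfy \textnormal{(C)(ii)} with constants independent of $\bar\mu$. For $\varepsilon\le\varepsilon_0$, the two games have the same value over $\cA$ for every $\bar\mu$. They have the same equilibria against all controls, and at least one exists.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:weak} with $f_0=f(\cdot,\bar\mu,\cdot)$ and $F=0$. In both games, the value over $\cA$ equals the value over settling controls. The two notions in Definition \ref{def:eq} therefore agree, and Corollary \ref{cor:game} applies. The minimizer $\pi_{\bar\mu}$ of $\ell(\bar\mu,\cdot)$ on $\cS$ is unique. Since $\ell$ is continuous on the compact set $\cK\times\cS$, the map $\bar\mu\mapsto\pi_{\bar\mu}^\circ$ is continuous from $\cK$ to itself. On $\cK$ the $\W_2$ topology is the weak topology, so the Schauder--Tychonoff theorem gives a fixed point.
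\end{proof}

\subsection{Potential and monotone interactions}

In this subsection $b$ and $\sigma$ do not depend on the measure, and
\[
f(x,\mu,a)=f_0(x,a)+F(x,\mu).
\]
Then $\cG(\mu)=\cS$ for all $\mu$, and $\cS$ is convex. As in mean field games \cite{LL}, we call $F$ \emph{potential} if there is $\Psi:\sP_2\to\R$ with
\begin{equation}\label{eq:potential}
\Psi(\nu)-\Psi(\mu)=\int_0^1(\nu-\mu)\big(F(\cdot,(1-r)\mu+r\nu)\big)\,\dd r .
\end{equation}
Potential monotone couplings are also the setting of the single-trajectory learning scheme of \cite{BLRW}. There the agent best-responds to her current belief and does not optimize its evolution.

\begin{theorem}\label{thm:potential}
Let $b,\sigma$ be independent of the measure and satisfy \textnormal{(A)}. Let $f=f_0+F$, where both terms satisfy \textnormal{(B)}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $F$ is potential, then $v^\tE=v^\tS$.
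\item If the social cost $\mu\mapsto\mu(F(\cdot,\mu))$ is convex, then $v^\tL=\lim_{T\to\infty}v_T^\tL/T=v^\tS$.
\end{enumerate}
When both conditions hold, one control is optimal over $\cA$ for both problems.
\end{theorem}

\begin{proof}
(i) Take a slow path. For $t<t'$ we have $\mu_{t'}-\mu_t=\int_t^{t'}(\pi_s^\circ-\mu_s)\frac{\dd s}s$ and $\W_2(\mu_t,\mu_{t'})^2\le C(t'-t)/t$. Insert these in \eqref{eq:potential}, use (B), and sum over fine partitions. This shows that $\Psi(\mu_t)$ is locally absolutely continuous, with
\[
t\frac{\dd}{\dd t}\Psi(\mu_t)=(\pi_t^\circ-\mu_t)\big(F(\cdot,\mu_t)\big).
\]
The average $\hat\pi_t:=\frac1t\int_0^t\pi_s\,\dd s$ belongs to $\cS(\mu_t)$, and $t\,\partial_t\hat\pi_t=\pi_t-\hat\pi_t$. Therefore
\[
\ell(\mu_t,\pi_t)=\ell(\mu_t,\hat\pi_t)+t\frac{\dd}{\dd t}\big[\hat\pi_t(f_0)+\Psi(\mu_t)\big].
\]
The first term is at least $v^\tS$, and the bracket is uniformly bounded. So $\lambda_\tau\ge v^\tS-C/\tau$. Theorem \ref{thm:value} and \eqref{eq:trivial} give (i).

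(ii) Take $T_n\to\infty$ and any controls $a^n$, and let $\pi_n:=\frac1{T_n}\int_0^{T_n}\Law(X_t^n,a_t^n)\,\dd t$. By Jensen's inequality, $J_{T_n}^\tL(a^n)/T_n\ge\ell(\pi_n^\circ,\pi_n)$. By It\^o's formula, every limit point of the relatively compact sequence $(\pi_n)$ lies in $\cS$. Hence $\liminf v_T^\tL/T\ge v^\tS$, and \eqref{eq:trivial} gives (ii). The last assertion follows from Theorem \ref{thm:settle}(iii).
\end{proof}

Now let $F(x,\mu)=\int k(x,y)\,\mu(\dd y)$, and write $k(\mu,\nu):=\iint k(x,y)\,\mu(\dd x)\nu(\dd y)$. The kernel is \emph{monotone}, in the sense of Lasry and Lions \cite{LL}, if $k(\mu-\nu,\mu-\nu)\ge0$ for all $\mu,\nu\in\sP_2$. We call it \emph{potential} if
\[
k^-(x,y):=k(x,y)-k(y,x)=g(x)-g(y)\qquad\text{for some function }g .
\]

\begin{theorem}\label{thm:iff}
Let $d\ge2$, and let $k$ be bounded and Lipschitz. The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
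\item $v^\tL=v^\tE$ for every compact action set, all measure-independent $b,\sigma$ satisfying \textnormal{(A)}, and every $f_0$ satisfying \textnormal{(B)}.
\item The kernel $k$ is monotone and potential.
\end{enumerate}
If $k$ is not monotone, some such data give $v^\tL<v^\tE$. If it is monotone but not potential, some give $v^\tE<v^\tL$.
\end{theorem}

\begin{proof}
Under (b), $F$ is potential with $\Psi(\mu)=\frac12k(\mu,\mu)+\frac12\mu(g)$, and the social cost $k(\mu,\mu)$ is convex. So Theorem \ref{thm:potential} gives (a). It remains to construct the two examples.

\step{1}{Monotone but not potential}
There are points $x_0,x_1,x_2$, necessarily distinct, with
\[
q:=k^-(x_0,x_1)+k^-(x_1,x_2)+k^-(x_2,x_0)\ne0,
\]
since otherwise $g=k^-(\cdot,0)$ would make $k$ potential. Let $\A=\{x_0,x_1,x_2\}$, $b=a-x$ and $\sigma=0$. Every probability measure on the diagonal of $\A\times\A$ belongs to $\cS$. Let $\mu^*$ be uniform on $\A$, and put $f_0(x):=-k(\delta_x,\mu^*)-k(\mu^*,\delta_x)$. Then
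\begin{equation}\label{eq:expand}
\ell(\mu,\pi)=-k(\mu^*,\mu^*)+k(\pi^\circ-\mu^*,\mu-\mu^*)+k(\mu^*,\mu-\pi^\circ).
\end{equation}
In the law-dependent problem, $\mu=\pi^\circ$ at each time. Monotonicity thus gives $v^\tL\ge-k(\mu^*,\mu^*)$.

Extend $k$ bilinearly to complex measures. Let $\xi:=(-1+i\sqrt3)/2$ and $\nu:=\sum_j\xi^j\delta_{x_j}$. Then $k(\bar\nu,\nu)=q_0+i\frac{\sqrt3}2q$ for some real $q_0$. For $\omega\ne0$, define a slow path on the diagonal by
\[
\pi_t^\circ=\mu^*+\tfrac13\operatorname{Re}(t^{i\omega}\nu),\qquad\text{so that}\qquad\mu_t=\mu^*+\tfrac13\operatorname{Re}\frac{t^{i\omega}\nu}{1+i\omega}.
\]
The oscillating terms in \eqref{eq:expand} have vanishing logarithmic averages. By Theorem \ref{thm:value},
\[
v^\tE\le-k(\mu^*,\mu^*)+\frac1{18}\operatorname{Re}\frac{k(\bar\nu,\nu)}{1+i\omega}=-k(\mu^*,\mu^*)+\frac{q_0+\frac{\sqrt3}2q\,\omega}{18(1+\omega^2)} .
\]
The last term is negative for a suitable $\omega$, so $v^\tE<v^\tL$.

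\step{2}{Not monotone: choice of a curve}
Choose finitely supported $\nu_0,\nu_1$ with $k(\nu_1-\nu_0,\nu_1-\nu_0)<0$. For a map $\phi:\R/\mathbb Z\to\R^d$, let $\rho_t$ and $\bar\rho$ be the images under $\phi$ of the uniform laws on $[t,t+\frac12]$ and on the whole circle. We claim that some smooth embedding $\phi$ satisfies
\begin{equation}\label{eq:curve}
\int_0^1k(\rho_t,\rho_t)\,\dd t<k(\bar\rho,\bar\rho).
\end{equation}
First divide the circle into $2n$ equal arcs. Take a step function $\phi$ with distribution $\nu_0$ on each of the first $n$ arcs, and $\nu_1$ on each of the others. Up to $O(1/n)$ in total variation, $\rho_t-\bar\rho=(\frac12-|2t-1|)(\nu_1-\nu_0)$ for $0\le t\le1$. The left side of \eqref{eq:curve} minus the right side is then $\frac1{12}k(\nu_1-\nu_0,\nu_1-\nu_0)+O(1/n)$, which is negative for large $n$.

Both sides of \eqref{eq:curve} are continuous under convergence of $\phi$ in measure. Perturb the successive values of the step function so that they are distinct. Since $d\ge2$, a smooth embedded circle passes through them in that order. Parametrize it to stay near each value for most of the corresponding step. This proves the claim.

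\step{3}{Not monotone: the two values}
Let $\A=\R/\mathbb Z$, $\sigma=0$, and
\[
b(x,a)=-x+\phi(a)+\phi'(a),\qquad f_0(x,a)=\Lambda|x-\phi(a)| .
\]
Use the control $a_t=U+t$, with $U$ uniform on $[0,\frac12]$. Then $X_t-\phi(a_t)=e^{-t}(z-\phi(U))$. Hence $v^\tL\le\int_0^1k(\rho_t,\rho_t)\,\dd t$ for every $\Lambda$.

If $\pi\in\cS$ is carried by $\{x=\phi(a)\}$, then $\int(\varphi\circ\phi)'(a)\,\dd\pi=0$ for all $\varphi\in C_c^\infty$. Every smooth function on the circle has the form $\varphi\circ\phi$. So the action marginal of $\pi$ is uniform, and $\pi^\circ=\bar\rho$. By compactness, for each $\delta>0$ there is $\Lambda_\delta$ such that
\[
\W_1(\pi^\circ,\bar\rho)\le\delta+\Lambda_\delta\,\pi(|x-\phi(a)|)\qquad\text{for all }\pi\in\cS .
\]
Along a slow path, convexity and \eqref{eq:logavg} give $\langle\W_1(\mu_t,\bar\rho)\rangle_\tau\le\langle\W_1(\pi_t^\circ,\bar\rho)\rangle_\tau+C/\tau$. Consequently,
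\[
\langle k(\pi_t^\circ,\mu_t)\rangle_\tau\ge k(\bar\rho,\bar\rho)-2\Lip(k)\langle\W_1(\pi_t^\circ,\bar\rho)\rangle_\tau-C/\tau .
\]
With $\Lambda=2\Lip(k)\Lambda_\delta$, Theorem \ref{thm:value} yields $v^\tE\ge k(\bar\rho,\bar\rho)-2\Lip(k)\delta$. For small $\delta$, \eqref{eq:curve} gives $v^\tL<v^\tE$.
\end{proof}

\begin{remark}
These examples transfer to the games. Add a noiseless coordinate $x^0$ with drift $-x^0+\varepsilon F(x,\mu)$, where $F$ is evaluated at the $x$-marginal of the measure. Use the running cost $x^0+\varepsilon f_0(x,a)$. Assumption (A) holds for small $\varepsilon>0$, and the cost does not involve the measure. The time averages of $x^0$ and $\varepsilon F$ differ by $O(1/T)$. So the values of the two games over $\cA$ are $\varepsilon v^\tL\ne\varepsilon v^\tE$.
\end{remark}

\begin{remark}
Theorem \ref{thm:value} can give an exact threshold. Identify $\R^2$ with $\mathbb C$, and let $m(\mu)$ be the mean of $\mu$. Let $\A$ be the closed unit disc, $b=a-x$, $\sigma=I_2$, and $f=\frac\gamma2|a|^2+\varepsilon\,x\cdot(i\,m(\mu))$, where the dot is the real scalar product. Then
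\[
v^\tL=0,\qquad v^\tE=-\tfrac12(\varepsilon-\gamma)^+ .
\]
Indeed, the interaction has mean zero in the law-dependent problem. Along a slow path, put $q_t=m(\pi_t^\circ)=\pi_t(a)$ and $m_t=m(\mu_t)$, so that $t\dot m_t=q_t-m_t$. Then
\[
\ell(\mu_t,\pi_t)\ge\frac\gamma2|q_t|^2-\frac\varepsilon2\big(|q_t-m_t|^2+|m_t|^2\big)=\frac{\gamma-\varepsilon}2|q_t|^2+\frac\varepsilon2\,t\frac{\dd}{\dd t}|m_t|^2 .
\]
Equality holds for $\pi_t=\mathcal N(q_t,\frac12I_2)\otimes\delta_{q_t}$ with $q_t=rt^{-i}$ and $0\le r\le1$.

Now replace $x$ by $(\sin x_1,\sin x_2)$ in both factors of the interaction. Assumption (C) then holds, and still $v^\tL=0$. The same paths have cost $\frac{r^2}2(\gamma-\varepsilon e^{-1/2})+O(r^4)$, so $v^\tE<0$ for $\varepsilon>\gamma\sqrt e$. Thus Theorem \ref{thm:weak} fails without a bound on $\varepsilon$.
\end{remark}

\section{Finite-Horizon Values}\label{sec:finite}

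Near the end of the horizon, the self-interacting controller can deviate while her occupation measure barely moves. She then faces the problem of an individual player in a mean field game. Let $\pi^*\in\cS$ attain $v^\tS$, let $\mu^*$ be its state marginal, and put
\[
\Gamma:=\ell(\mu^*,\pi^*)-\min_{\pi\in\cG(\mu^*)}\ell(\mu^*,\pi)\ge0 .
\]
Thus $\Gamma=0$ exactly when $\pi^*$ is an equilibrium of the classical ergodic mean field game, in which the measure is frozen in both the dynamics and the cost.

\begin{proposition}\label{prop:gap}
Under Assumptions \textnormal{(A)} and \textnormal{(B)}, there is $c>0$ such that $w\le v^\tS-c\Gamma^3$. Consequently, under the hypotheses of Theorem \ref{thm:weak} or of Theorem \ref{thm:potential}\textnormal{(ii)},
\[
\lim_{T\to\infty}\frac{v_T^\tL-v_T^\tE}T=v^\tS-w\ge c\Gamma^3 .
\]
\end{proposition}

\begin{proof}
Assume $\Gamma>0$, since otherwise \eqref{eq:trivial} suffices. Let $\pi$ attain the minimum defining $\Gamma$. Fix $\delta\in(0,1)$ and put $s=(1-\delta)T$. On $[0,s)$ use a control realizing $(\mu^*,\pi^*)$, and afterwards an independent control realizing $(\mu^*,\pi)$.

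By Step 1 of the proof of Theorem \ref{thm:settle}, the cost on $[0,s]$ is $s\,v^\tS+o(T)$. By \eqref{eq:pointwise} and convexity, $\E\W_2(\cE_t[Y],\mu^*)^2\le C\delta+o(1)$, uniformly for $t\in[s,T]$. Compare $Y$ on this interval with the solution restarted from $z$ with input $\mu^*$. By \eqref{eq:stab}, (B) and \eqref{eq:realcost}, the cost on $[s,T]$ is at most $\delta T(\ell(\mu^*,\pi)+C\sqrt\delta)+o(T)$. Theorem \ref{thm:value} now gives
\[
w\le v^\tS-\delta\Gamma+C\delta^{3/2}.
\]
As $\ell$ is bounded on $\cH$, we may assume $C\ge\Gamma$. Choose $\sqrt\delta=\Gamma/(2C)$. The second assertion follows because $v_T^\tL/T\to v^\tS$ in the two stated cases.
\end{proof}

For example, take $d=1$, $\A=[-1,1]$, $b=a-x$, $\sigma=1$ and $f=\frac12a^2+\varepsilon\int y\,\mu(\dd y)$, with $0<\varepsilon\le1$. Both parts of Theorem \ref{thm:potential} apply, and $v^\tL=v^\tE=-\varepsilon^2/2$. Here $\Gamma=\varepsilon^2/2$, so the normalized finite-horizon values have different limits.

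\medskip
\begin{center}
\textsc{Conclusion}
\end{center}

Under Assumptions (A) and (B), the ergodic correspondence between a population and a single trajectory holds among all settling controls, whatever their regularity. Outside that class, the two controllers have different opportunities. A population can synchronize its motion, while a single agent can steer her occupation measure around loops in logarithmic time. Neither helps under the weak interaction hypotheses of Theorem \ref{thm:weak}, or for the potential costs with convex social cost of Theorem \ref{thm:potential}. We leave open a characterization like Theorem \ref{thm:iff} for interactions that enter the dynamics.

\appendix

\section{Supplementary Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
(i) Applying \eqref{eq:diss} to $(x,\mu)$ and $(x-e,\delta_0)$, for unit vectors $e$, gives \eqref{eq:growth}. Next apply it with $(y,\nu)=(0,\delta_0)$. The coefficients at $(0,\delta_0)$ are bounded in $a$, and $\sigma$ is Lipschitz. So, for $p>2$ close to $2$, there are $\fa'>\fb'\ge0$ with
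\begin{equation}\label{eq:coerc}
2\langle b(x,\mu,a),x\rangle+(p-1)\|\sigma(x,\mu,a)\|^2\le-\fa'|x|^2+\fb'M(\mu)^2+C .
\end{equation}
The quantity $\sL^{\mu,a}|x|^p$ is at most $\frac p2|x|^{p-2}$ times the left side. Young's inequality gives $\frac p2|x|^{p-2}M^2\le\frac{p-2}2|x|^p+M^p$. Hence \eqref{eq:lyap} holds with $\fb_1=\fb'$ and any $\fa_1$ strictly between $\fb'$ and $\fb'+\frac p2(\fa'-\fb')$.

(ii) We use \cite[Theorem 3.1.1]{PR}. It gives a unique solution of an SDE with progressively measurable coefficients, continuous in $x$, under three conditions. First, $\sup_{|x|\le r}(|b|+\|\sigma\|^2)$ is locally integrable in time for each $r$. Second, $2\langle b(x)-b(y),x-y\rangle+\|\sigma(x)-\sigma(y)\|^2\le\xi_t|x-y|^2$. Third, $2\langle b,x\rangle+\|\sigma\|^2\le\xi_t(1+|x|^2)$. Here $\xi\ge0$ is adapted and locally integrable. These conditions follow from (A), \eqref{eq:growth} and \eqref{eq:coerc}. It\^o's formula, localization and \eqref{eq:lyap} give
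\[
\E|Z_t|^p\le e^{-\fa_1t}|z|^p+(1-e^{-\fa_1t})\frac{\fb_1R+K_1}{\fa_1}\le R .
\]
The same argument for $e^{\fa t}|Z_t-Z'_t|^2$ gives \eqref{eq:stab}.

(iii) Consider progressively measurable processes $Z$ with $\sup_t\E|Z_t|^p\le R$, up to modification, with the complete metric $\sup_t\|Z_t-Z'_t\|_{L^2}$. For such $Z$, $\cM^\star[Z]$ is an input, and
\[
\E\W_2(\cM_t^\star[Z],\cM_t^\star[Z'])^2\le\sup_{s\le t}\E|Z_s-Z'_s|^2 .
\]
Map $Z$ to the solution of \eqref{eq:Z} with this input. By (ii), this is a contraction of ratio $\sqrt{\fb/\fa}<1$, and its fixed point is the required solution. The same estimate on bounded intervals gives uniqueness among solutions with locally bounded second moments.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:realize}}]
The measure $\mu$ is fixed, and we omit it from the coefficients. For $h>0$, let $\mathcal O_h$ be the set of measures $\frac1h\int_0^h\Law(Z_t,a_t)\,\dd t$, as the control varies. It is convex. Let $\mathcal B$ be the set of functions on $\R^d\times\A$ that are bounded by $1$ and $1$-Lipschitz. We first show that
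\begin{equation}\label{eq:dual}
\inf_{\rho\in\mathcal O_h}\rho(g)\le\pi(g)+C/h\qquad\text{for all }g\in\mathcal B .
\end{equation}

\step{1}{A smooth subsolution}
We use Krylov's method of shaking the coefficients \cite{Kr}. For $0\le\delta\le1$, let
\[
V_t^\delta(x):=\inf\E\int_0^tg(\zeta_s+e_s,a_s)\,\dd s,
\]
where the infimum is over controls $(a,e)$ with values in $\A\times\{|e|\le\delta\}$, and
\[
\dd\zeta_s=b(\zeta_s+e_s,a_s)\,\dd s+\sigma(\zeta_s+e_s,a_s)\,\dd W_s,\qquad\zeta_0=x .
\]
These coefficients satisfy (A) with $\fb=0$. So the cost of each control is $(2/\fa)$-Lipschitz in $x$, and so is $V_t^\delta$. Also $V_0^\delta=0$, and $V_t^\delta$ is $1$-Lipschitz in $t$.

Fix $a\in\A$ and $|e|\le\delta$. Let $\xi$ be the unshaken diffusion from $x$ with constant action $a$. Then $\xi-e$ is the shaken diffusion from $x-e$ with constant control $(a,e)$. After time $r$, continue with a nearly optimal control, chosen according to the cell of a fine countable partition that contains $\xi_r-e$. The Lipschitz bound gives
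\[
V^\delta_{t+r}(x-e)\le\E\Big[\int_0^rg(\xi_s,a)\,\dd s+V_t^\delta(\xi_r-e)\Big].
\]
For $\delta>0$, let $U_t$ be the convolution of $V_t^\delta$ with a smooth probability density supported in $\{|e|\le\delta\}$. Put $u:=\frac1h\int_0^hU_t\,\dd t$. This function is smooth and bounded, with bounded derivatives. Averaging the last inequality in $e$ and in $t\in[0,h]$ yields
\[
\frac1h\Big(\int_h^{h+r}U_t(x)\,\dd t-\int_0^rU_t(x)\,\dd t\Big)\le\E\Big[\int_0^rg(\xi_s,a)\,\dd s+u(\xi_r)-u(x)\Big].
\]
Divide by $r$ and let $r\to0$. The coefficients are locally bounded, so $\xi$ leaves the unit ball around $x$ before time $r$ with probability $o(r)$. We obtain
\begin{equation}\label{eq:subsol}
U_h(x)/h\le g(x,a)+\sL^{\mu,a}u(x)\qquad\text{for all }x,a .
\end{equation}

\step{2}{Proof of \eqref{eq:dual}}
Add a constant to make $u\ge0$. Let $\chi_n(x):=\chi(|x|/n)$, where $\chi$ is smooth, non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By \eqref{eq:coerc}, $\langle b,x\rangle\le0$ for large $|x|$. Hence $u\,b\cdot\nabla\chi_n\ge0$ for large $n$. As $\sigma$ has linear growth,
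\[
\sL^{\mu,a}(\chi_nu)\ge\chi_n\sL^{\mu,a}u-C_h|x|\mathbf 1_{\{|x|\ge n\}} .
\]
Integrate against $\pi$, use \eqref{eq:subsol}, and let $n\to\infty$. This gives $\pi^\circ(U_h)\le h\,\pi(g)$. By the Lipschitz bound, $V_h^\delta(z)\le h\,\pi(g)+C$, with $C$ independent of $h$, $\delta$ and $g$.

It remains to let $\delta\to0$. Compare $\zeta$ with the unshaken solution $Z$, both from $z$ and with the same $a$. Stop when either leaves the ball of radius $n$. This happens before time $h$ with probability at most $C_h/n^2$, uniformly in the control and in $\delta$. Until then, \eqref{eq:diss} bounds the drift of $|\zeta-Z|^2$ by $2|e|\,|b(\zeta+e,a)-b(Z,a)|\le C_n\delta$. Letting $\delta\to0$ and then $n\to\infty$, we get $\liminf_{\delta\to0}V_h^\delta(z)\ge V_h^0(z)$. This proves \eqref{eq:dual}.

\step{3}{Stationary blocks}
The set $\mathcal B$ is convex, and compact for locally uniform convergence. The map $(\rho,g)\mapsto(\rho-\pi)(g)$ is affine in each variable and continuous in $g$. Fan's minimax theorem \cite{Fan} therefore gives
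\[
\inf_{\rho\in\mathcal O_h}\sup_{g\in\mathcal B}(\rho-\pi)(g)=\sup_{g\in\mathcal B}\inf_{\rho\in\mathcal O_h}(\rho-\pi)(g)\le C/h .
\]
All these measures have $p$-th moments bounded by $R$, so weak convergence among them implies $\W_2$ convergence. Hence there are $h_n\ge n$ and $\pi_n\in\mathcal O_{h_n}$ with $\W_2(\pi_n,\pi)^2\le1/n$.

Place end to end independent copies of the controlled block defining $\pi_n$, restarting the state from $z$ in each block. Shift time by an independent variable, uniform on $[0,h_n]$ and known at time $0$. This gives a control $a^n$ and a process $\zeta^n$ with $\Law(\zeta_t^n,a_t^n)=\pi_n$ for all $t$. Between restarts, $\zeta^n$ solves \eqref{eq:Z}. By the law of large numbers and the $p$-th moment bound, $\E\W_2(\cE_t[\zeta^n],\pi_n^\circ)^2\to0$. Choose $t_n\ge n$ such that this quantity is at most $1/n$ for $t\ge t_n$.

\step{4}{Concatenation}
Set $T_1=0$ and $T_n=n(T_{n-1}+t_{n-1}+t_n)$ for $n\ge2$. Take the controls $a^n$ independent, use $a^n_{t-T_n}$ on $[T_n,T_{n+1})$, and let $Z$ be the resulting solution.

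Condition on the shifts, and apply \eqref{eq:stab} from the later of $T_n$ and the last restart. The position within the current block is uniform on $[0,h_n]$. Therefore
\[
\E|Z_{T_n+t}-\zeta_t^n|^2\le C\big(e^{-\fa t}+1/n\big),\qquad0\le t<T_{n+1}-T_n .
\]
The same bound holds for $\W_2(\Law(Z_{T_n+t},a_{T_n+t}),\pi)^2$. Since $n/T_n\to0$, the first limit in the proposition follows.

The estimate also controls the occupation measure of $Z$ on $[T_n,T_n+r]$, for $t_n\le r\le T_{n+1}-T_n$: its expected squared $\W_2$ distance to $\pi^\circ$ is at most $C/n$. For $T\in[T_n,T_{n+1})$, split $[0,T]$ at $T_{n-1}$ and $T_n$. The first piece has relative length at most $1/n$. The second is longer than $t_{n-1}$. The third is either longer than $t_n$, or has relative length at most $1/n$. By convexity, $\E\W_2(\cE_T[Z],\pi^\circ)^2\le C/n$, which is the second limit.
\end{proof}

\end{document}
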